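# Episodic Reinforcement Learning with Arbitrary Local Memory: Sample Complexity Linear in States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC bounds for tabular reinforcement learning assume that repeated visits to a state-action pair produce i.i.d. outcomes. We let every pair produce an arbitrary unknown stochastic process and keep only the independence between different pairs. With $S$ states, $A$ actions and horizon $H$, we show that $\tilde O(SAH^5\epsilon^{-2}\ln(|\Pi|/\delta))$ episodes suffice to evaluate every policy in any finite class $\Pi$ of history-dependent policies, and hence to compete with the best one. No model of the processes is needed. The dependence on $S$, $A$, $\epsilon$ and $|\Pi|$ is optimal up to logarithms.

If the environment lies in a known class $\mathcal M$, the minimax sample complexity is $\tilde\Theta(SAH^2\epsilon^{-2}\ln|\mathcal M|)$. Without such a class this horizon exponent is unattainable: at long horizons, $S^{2-\eta}$ episodes can be necessary for every $\eta>0$, even with two actions, at most $S^2$ policies and constant relative accuracy.

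## 1 Introduction and Motivation

A tutoring system prepares one student after another for an exam. Dann and Brunskill [1] model this task as an episodic Markov decision process (MDP) and ask how many students are taught by a policy that is more than $\epsilon$ from optimal. They prove an upper bound of order $S^2AH^2/\epsilon^2$ and a lower bound of order $SAH^2/\epsilon^2$.

In an MDP, the fifth attempt at an exercise from a given observed state behaves like the first and is independent of it. For a student, each attempt both reveals and changes an unobserved level of mastery. Knowledge tracing [2] therefore gives each skill its own hidden state, which changes only when that skill is practised. The environment then has memory, but the memory is *local*.

We study this structure with no assumption on what the memory is. Each state-action pair has its own arbitrary outcome process, independent of the others. The hidden state of the whole system can be exponentially large and need not be decodable, and values satisfy no Bellman equation on the observed states. General-purpose methods need a number of episodes proportional to $|\Pi|$ or to $A^H\ln|\Pi|$ [7]. We prove four results.

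- **No model is needed** (Theorem 1). The sample complexity is linear in $SA\ln|\Pi|$ and polynomial in $H$. The regret after $K$ episodes is $\tilde O(\sqrt{SAH^5K\ln|\Pi|})$.
- **A model class restores the exponent $H^2$** of [1] (Theorem 2).
- **The product $SAH^2\epsilon^{-2}\ln|\Pi|$ is necessary** (Theorem 3). For stationary policies at long horizons, the expression $S^2AH^2/\epsilon^2$ from [1] becomes a lower bound.
- **Learning without a model is strictly harder** (Theorem 4). A bound of the form $\tilde O(SAH^\kappa\epsilon^{-2}\ln|\Pi|)$ requires $\kappa\ge5/2$.

The main obstacle is selection bias. We would like to assemble new episodes from pieces of old ones, but how much of one process we see depends on the other processes, whose laws are unknown.

Our estimator discards the information about which pieces belonged to the same episode. What remains is a sufficient statistic, so the conditional law of an episode given it can be computed without a model. We prove that this statistic is nearly independent of the policy and return of any single episode. The computable conditional law of that pair is therefore close to its true law, which determines the policy values.

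## 2 Problem Setting and Notation

There are $d=SA$ state-action pairs, indexed by $i$, and a fixed start state. An *outcome* consists of a next state and an observation from a finite set, whose size never enters our bounds.

An *environment* assigns to each pair $i$ an arbitrary distribution $Q_i$ on sequences of $H$ outcomes. At the start of every episode, hidden *tapes* $X_i\sim Q_i$ are drawn independently. The $j$-th visit to pair $i$ in the episode returns the $j$-th entry of $X_i$. The reward at time $t\le H$ is a known $[0,1]$-valued function of $t$, the pair and the outcome. Unknown rewards can be included in the observations.

Tapes with i.i.d. entries give the MDPs of [1]. The setting also covers a separate hidden Markov model for each pair, and MDPs whose transition probabilities are redrawn each episode from an unknown product prior.

A policy maps histories to actions. Let $v(\pi)\in[0,1]$ be its expected return divided by $H$, and let $v^*=\max_{\pi\in\Pi}v(\pi)$. In each episode the learner plays a policy or a mixture of policies, not necessarily from $\Pi$. The episode is a *mistake* if its expected return is below $Hv^*-\epsilon$. The *regret* is the sum of the shortfalls from $Hv^*$.

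**Notation.** The *record* $u_i$ of an episode is the prefix of $X_i$ that was read, possibly the empty prefix $\emptyset$. Let $q_i(u)$ be the probability that $X_i$ begins with $u$.

Suppose it is known that policies in $\Pi$ visit at most $n\le d$ distinct pairs per episode, each at most $L\le H$ times. One can always take $n=\min(d,H)$ and $L=H$. We have $\sum_{|u|\le L}q_i(u)=L+1$, and we set
$$\Gamma=dnL^2\le SAH^3 .$$
The notation $\tilde O$ hides polylogarithmic factors in $d$, $H$, $H/\epsilon$, $K$ and $\ln(|\Pi|/\delta)$ or $\ln(|\mathcal M|/\delta)$.

## 3 Upper PAC Bounds

**The pooled estimator.** Fix a distribution $p$ with full support on $\Pi$. A *batch* consists of $K$ independent episodes. In each we draw $\pi\sim p$, run it, and draw a bit $y$ whose mean is the return divided by $H$. The *label* of the episode is $z=(\pi,y)$. It has probability $p(\pi)v_y(\pi)$, where $v_1=v$ and $v_0=1-v$.

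The *pool* $M_i$ is the multiset of the $K$ records of pair $i$. With $M=(M_1,\dots,M_d)$ and $z_1$ the first label, define
$$Y(\pi,y)=\frac{\mathbb P\big(z_1=(\pi,y)\mid M\big)}{p(\pi)}.\tag{1}$$
This estimator is accurate for most policies under $p$. The algorithm compares batches of different sizes to certify individual estimates, and shifts $p$ toward the policies it could not certify.

> **Algorithm 1.** Input: $\Pi$, accuracy $\alpha\in(0,1]$, confidence $\delta$.
>
> For an integer $J\ge1$ put $R=12J^2$, $\beta=c_0\sqrt\Gamma\,\ln(2d+2)(2J)^{3/2}$ and $b=10JR\beta$, with $c_0$ from Lemma 2. Use the least $J$ with $12bJ\le2^J\alpha$.
>
> Give every policy weight 1. Repeat for $T=\lceil30\ln(2|\Pi|/\delta)\rceil$ phases:
>
> 1. Let $p$ be the normalized weights. For each $j=0,\dots,J-1$, collect $R$ batches of size $4^j$.
> 2. Let $\hat v_y(\pi)$ be the minimum of $Y(\pi,y)+b2^{-j}$ over these batches.
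> 3. Double the weight of every $\pi$ with $\hat v_0(\pi)+\hat v_1(\pi)<1$.
>
> Return, for each $\pi$, the median of its $T$ values $\hat v_1(\pi)$.

### 3.1 PAC Analysis

**Theorem 1.** *In every environment, Algorithm 1 plays $\tilde O(\Gamma\alpha^{-2}\ln(|\Pi|/\delta))$ episodes, all with policies from $\Pi$. With probability at least $1-\delta$, it estimates $v(\pi)$ to within $\alpha$ for every $\pi\in\Pi$.*

*Consequently, for $\epsilon\le H$ there is a learner that, with probability at least $1-\delta$, makes at most*
$$\tilde O\Big(\frac{\Gamma H^2}{\epsilon^2}\ln\frac{|\Pi|}\delta\Big)\le\tilde O\Big(\frac{SAH^5}{\epsilon^2}\ln\frac{|\Pi|}\delta\Big)$$
*mistakes. There is also a learner whose regret after $K$ episodes is $\tilde O\big(H\sqrt{\Gamma K\ln(|\Pi|/\delta)}\big)$ with the same probability.*

For example, the time-dependent Markov policies used in [1] have $\ln|\Pi|=SH\ln A$. The best of them can thus be learned in polynomially many episodes, whatever the memory of the pairs.

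**Lemma 1 (No model is needed).** *The estimator (1) can be computed without knowing the $Q_i$, and $\mathbb EY(\pi,y)=v_y(\pi)$.*

*Proof.* An episode has label $z=(\pi,y)$ and records $u$ with probability $p(\pi)\chi(z,u)\prod_iq_i(u_i)$. Here $\chi(z,u)=0$ unless $H$ steps of $\pi$ consume exactly the records $u$. In that case $\chi$ is the known probability of $y$ given the resulting return.

Over a batch, the product of all factors $q_i$ depends only on $M$, so it cancels when we condition on $M$. Thus (1) is a ratio of known sums over the ways of labelling and reassembling the pools. Unbiasedness is the tower property. ∎

**Lemma 2 (Pools forget individual episodes).** *There is an absolute constant $c_0\ge1$ such that, for all $p$ and $K$,*
$$\sum_{\pi,y}p(\pi)\,\mathbb E\,|Y(\pi,y)-v_y(\pi)|\le c_0\sqrt{\Gamma/K}\,\ln(2d+2)\,(1+\ln K)^{3/2}.$$

*Proof sketch.* When a $k$-th episode is added, the dependence among the pools grows by an amount controlled by a collision experiment. We draw one entry from each pool and check which entries came from the same episode. There are about $d^2$ possible collisions, but most involve empty records and cost little. Rare records are handled by splitting the law of an episode into layers. The full proof is in Appendix A.1. ∎

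The bound holds even if no nonempty record ever occurs twice. It controls only an average over policies, whereas part (a) of the next lemma holds for each policy.

**Lemma 3 (Certificates).** *In each phase, conditionally on the past:*

*(a) For every $\pi$, with probability at least $9/10$, $\hat v_y(\pi)<v_y(\pi)+\alpha$ for both values of $y$.*

*(b) The expected $p$-mass of the policies whose weight is doubled is at most $1/10$.*

*Proof sketch.* An unbiased estimator can usually be too high only if it is occasionally far too low. Merging batches shrinks this lower tail, so it cannot go unnoticed at every batch size. Part (b) follows from Lemma 2. See Appendix A.2. ∎

**Proof of Theorem 1.** We have $2^J=\tilde O(\sqrt\Gamma/\alpha)$, and a phase uses at most $R4^J$ episodes. This gives the episode count.

By Lemma 3(b), the expected final total weight is at most $1.1^T|\Pi|$. By Markov's inequality, with probability $1-\delta/2$ every policy is doubled at most $\log_2(2|\Pi|/\delta)+T\log_21.1\le T/5$ times.

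By the Azuma–Hoeffding inequality, the event in Lemma 3(a) fails more than $T/4$ times for a given policy with probability at most $e^{-0.045T}\le\delta/(2|\Pi|)$.

So with probability $1-\delta$, each $\pi$ has more than $T/2$ phases in which that event holds and $\pi$ is not doubled. In these phases
$$v(\pi)-\alpha<1-\hat v_0(\pi)\le\hat v_1(\pi)<v(\pi)+\alpha ,$$
so the median is accurate. For the mistake bound, take $\alpha=\epsilon/(2H)$ and then commit to the policy with the largest estimate.

For regret, run stages $r=1,2,\dots$ with accuracy $\alpha_r=2^{-r}$ and confidence $\delta/(r(r+1))$. After each stage, discard the policies whose estimates are more than $2\alpha_r$ below the largest. With probability $1-\delta$ a best policy always survives, and policies played in stage $r$ have $v^*-v(\pi)\le8\alpha_r$. If that stage has length $N_r$, it contributes at most $8H\alpha_r\sqrt{N_rK}$ to the regret. There are $O(\ln K)$ stages. ∎

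### 3.2 Known Model Classes

Suppose the environment belongs to a known finite class $\mathcal M$. For $E\in\mathcal M$, let $v_E$ denote values in $E$, and let $\pi_E$ be a best policy in $\Pi$ for $E$. Here $\Pi$ may contain all policies.

We use optimistic posterior sampling [21]. In episode $k$, play $\pi_E$ with $E$ drawn from
$$\mu_k(E)\ \propto\ e^{\eta(k-1)v_E(\pi_E)}\prod_{j<k}\prod_i\sqrt{q_{E,i}(u_i^j)},\tag{2}$$
where $u^j$ are the records of episode $j$. After $K$ episodes, commit to the average of the $K$ mixtures played.

**Theorem 2.** *For $\epsilon\le H$, $\delta\le1/2$ and suitable $\eta$ and $K$, with probability at least $1-\delta$ this learner makes at most*
$$\tilde O\Big(\frac{SAH^2}{\epsilon^2}\ln\frac{|\mathcal M|}\delta\Big)$$
*mistakes. Even in the logarithmic factors, $H$ enters only through $H/\epsilon$.*

*Proof sketch.* Fix all tapes and run $k+1$ independently drawn policies on them. Prefixes of a tape are totally ordered. So with probability at least $1-d/(k+1)$, everything read by the first policy is read by one of the others. This bounds a model's error on its own policy by its error on the data, regardless of the tape length. See Appendix A.3. ∎

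## 4 Lower PAC Bounds

**Theorem 3.** *Let $S\ge128$, $A\ge2$, $H\ge4\log_2S+4$, $\epsilon\le H/8$ and $\delta\le1/8$. For each integer $\ell\ge4$ there is a class $\mathcal M$ of at most $SA2^\ell$ environments with the following property. Let $\Pi$ contain one optimal policy for each of them. Any learner that makes at most $N$ mistakes with probability $1-\delta$ throughout $\mathcal M$ has*
$$N=\Omega\big(SAH^2\ell/\epsilon^2\big).$$
*If $\ell=\lfloor S/8\rfloor$ and $H\ge S\log_2S$, this holds with stationary optimal policies and no observations other than states.*

For $\ell\ge\log_2(SA)$, this matches Theorem 2 up to logarithms at constant confidence. It matches Theorem 1 up to logarithms and powers of $H$.

*Proof sketch.* One of $\Omega(SA)$ pairs emits a random vector followed by a noisy parity of that vector. The pair looks like all the others until it has been sampled about $\ell H^2/\epsilon^2$ times. See Appendix B.1. ∎

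**Theorem 4.** *For every $\eta\in(0,1)$ there is $\alpha>0$ such that the following holds for all large $S$, with $A=2$, $H\ge S^2$ and $\epsilon=\alpha H$. There are a reward function and a class $\Pi$ of at most $S^2$ policies such that every learner, in some environment, makes more than $S^{2-\eta}$ mistakes with probability greater than $1/2$.*

Taking $H=S^2$ rules out every bound $\tilde O(SAH^\kappa\epsilon^{-2}\ln|\Pi|)$ with $\kappa<5/2$. In particular, $\ln|\mathcal M|$ cannot be replaced by $\ln|\Pi|$ in Theorem 2.

*Proof sketch.* Two tapes can be read in depth only when their random keys agree and a gate opens. There are nearly $S^2$ keys. Testing a policy without playing it requires two episodes with the same key. We choose the gate probabilities so that the evidence from repeated keys cancels exactly. See Appendix B.2. ∎

## 5 Related Work on Sample Complexity Bounds

**Markov environments.** The gap left in [1] was closed in the leading term by [3, 4], and later work obtained horizon-independent bounds for normalized returns [5, 6]. These results are sharper than ours for MDPs, but they rely on i.i.d. tapes. The tape representation is a standard device in their analysis [15].

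**Agnostic learning.** Importance sampling competes with any policy class at a cost proportional to $A^H\ln|\Pi|$ [7]. Strong lower bounds persist under coverage and access assumptions [8, 9], and for low-rank MDPs the cost is exponential in the rank [10]. Theorem 1 restricts neither the policy class nor the outcome processes, and uses only ordinary episodes.

**Hidden state.** Polynomial guarantees for partially observable models usually assume that observations reveal the hidden state [11]. Arbitrarily correlated tapes include latent MDPs, which can require exponentially many episodes [12], so our independence assumption cannot simply be dropped. Independent components also appear in Markovian bandits, studied with observed finite states [13] or against pure policies [14].

**Techniques.** Mandel et al. [16] replay per-pair queues of outcomes in Markov environments. Sufficiency and shuffling are used for sample amplification in [18]. The closest relative of Lemma 2 is the approximate independence of permutation mixtures [17]. That result concerns one shuffled list, whereas we have many dependent lists. Our entropy recursion draws on contrastive information bounds [19] and the entropy proof of Brégman's theorem [24].

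Weight doubling and the $d/(k+1)$ sampling argument go back to Clarkson [20]. The update (2) and its potential analysis follow [21]. The tree in Theorem 3 follows [23], and Theorem 4 uses moment matching as in [22].

## 6 Conclusion

Sample complexity linear in the number of state-action pairs does not require the Markov property. Independence between pairs suffices, at the necessary price of a factor $\ln|\Pi|$. With a model class, the horizon exponent is 2. Without one, we have only located the best exponent for such a bound between $5/2$ and $5$. Our guarantees are statistical: the algorithms enumerate policies or models, and (1) sums over exponentially many arrangements.

## Appendix A: Detailed Proofs for the Upper PAC Bounds

### A.1 Proof of Lemma 2

Write an episode as $W=(W_0,\dots,W_d)=(z,u_1,\dots,u_d)$. Put $q_0(\pi,y)=p(\pi)$ and $a_i=\mathbb P(W_i\neq\emptyset)$ for $i\ge1$, so that $\sum_ia_i\le n$. Since the policy and the tapes are independent, every nonempty $B\subseteq\{0,\dots,d\}$ satisfies
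$$\mathbb P(W_B=w_B)\le\prod_{i\in B}q_i(w_i).\tag{3}$$
If $0\notin B$ and all $w_i$ with $i\in B$ are nonempty, then also
$$\mathbb P(W_B=w_B)\le\Big(\sum_{i\in B}a_i\Big)\prod_{i\in B}q_i(w_i).\tag{4}$$
Indeed, whether some pair of $B$ is ever visited is determined by the policy and the tapes outside $B$. That event is independent of the tapes in $B$ and has probability at most $\sum_{i\in B}a_i$.

**Step 1: extracting a layer.** Let $F$ be a nonempty subset of the support of $W$, and let $\nu=\mathbb P(\cdot\mid F)$. Call $i\ge1$ *frequent* if $\nu(W_i\ne\emptyset)>1/4$. There are at most $4n$ frequent indices.

Set $s_i=1$ if $i=0$ or $i$ is frequent, and $s_i=\max(a_i,n/d)$ otherwise. Then $s_i\ge n/d$ and $\sum_is_i\le7n$. Hence $\sum_{i,x}s_iq_i(x)\le D:=14nL$, where $x$ ranges over the labels, or the records of length at most $L$, with $q_i(x)>0$. Put $\Lambda=16D\ln(2d+2)$.

We claim that some $G\subseteq F$ has $\nu(G)\ge1/2$ and
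$$\sum_{i=0}^d\frac{s_iq_i(w_i)}{\mathbb P(W_i=w_i\mid G)}\le\Lambda\qquad\text{for every }w\in G.\tag{5}$$
To see this, choose $G$ to minimize $\Phi(G)-\Lambda\nu(G)/2$, where
$$\Phi(G)=\sum_{i,x}s_iq_i(x)\ln\Big(1+\frac{\Lambda\,\nu(G,\,W_i=x)}{s_iq_i(x)}\Big).$$
By Jensen's inequality, $\Phi(F)\le D\ln(1+\Lambda(d+1)/D)\le\Lambda/4$. Comparing $G$ with $F$ and using $\Phi(G)\ge0$ gives $\nu(G)\ge1/2$.

For $w\in G$, let $t_i=s_iq_i(w_i)/(\Lambda\nu(G,W_i=w_i))$. Concavity and minimality give
$$\Lambda\nu(w)\sum_i\frac{t_i}{1+t_i}\le\Phi(G)-\Phi(G\setminus\{w\})\le\frac{\Lambda\nu(w)}2 .$$
Thus every $t_i\le1$, and so $\sum_it_i\le1$. This implies (5).

**Step 2: an entropy recursion.** Let $g=\mathbb P(G)$ and $P=\mathbb P(\cdot\mid G)$, with marginals $P_B$. Put $\rho_B=P_B/\prod_{i\in B}P_i$ and $\rho=\rho_{\{0,\dots,d\}}$.

Draw $W^1,\dots,W^k$ independently from $P$, and let $\mathbf M^k$ be the $d+1$ coordinate multisets. Let $\Delta_k$ be the KL divergence of the law of $\mathbf M^k$ from its law when the episodes are drawn from $\bigotimes_iP_i$. Thus $\Delta_0=0$ and $\Delta_1=\mathbb E\ln\rho(W^1)$.

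The pairs $(\mathbf M^{k-1},W^k)$ and $(\mathbf M^k,W^k)$ determine each other. Under the product law, the conditional law of $W^k$ given $\mathbf M^k$ is the product $U$ of the $d+1$ empirical distributions. The chain rule and the variational formula for KL divergence give
$$\Delta_{k-1}+\Delta_1=\Delta_k+\mathbb E\,\mathrm{KL}\big(P(W^k\in\cdot\mid\mathbf M^k)\,\|\,U\big)\ \ge\ \Delta_k+\Delta_1-\mathbb E\ln U(\rho),$$
where $U(\rho)$ is the mean of $\rho$ under $U$. Hence
$$\Delta_k-\Delta_{k-1}\le\ln\mathbb E\,U(\rho).\tag{6}$$

To sample from $U$, each coordinate independently picks an episode in $\{1,\dots,k\}$. Let $\mathcal P$ be the partition of the coordinates according to the episode picked. Given $\mathcal P$, the sampled vector has law $\bigotimes_{B\in\mathcal P}P_B$. Therefore
$$\mathbb E\,U(\rho)=\sum_wP(w)\ \mathbb E_{\mathcal P}\prod_{B\in\mathcal P}\rho_B(w).\tag{7}$$

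**Step 3: bounding collisions.** Fix $w\in G$. Let $V$ consist of the index $0$, the frequent indices, and the indices with $w_i\ne\emptyset$. Then $|V|\le6n\le\Lambda$. Put
$$\lambda_i=q_i(w_i)/P_i(w_i),\qquad\sigma_i=(1+s_i\lambda_i)/g\ge1 .$$
By (5), $\sum_i\lambda_i\le d\Lambda/n$ and $\sum_{i\in V}\sigma_i\le2\Lambda/g$.

First consider only the coordinates in $V$. Singleton blocks have $\rho_B=1$. In a larger block, choose a root $r$ with the largest $s_r$. By (3) and (4),
$$\rho_B(w)\le\frac{|B|s_r}{g}\prod_{i\in B}\lambda_i\le\prod_{j\in B\setminus\{r\}}2\lambda_j\sigma_r .$$
A given partition has probability at most $\prod_Bk^{1-|B|}$, and it is determined by the map from non-roots to their roots. Summing over all such maps bounds the expected product on $V$ by
$$\prod_{j\in V}\Big(1+\frac{2\lambda_j}k\sum_{r\in V}\sigma_r\Big)\le\exp\Big(\frac{4d\Lambda^2}{ngk}\Big).$$

Now add the coordinates $i\notin V$ one at a time. For these, $w_i=\emptyset$ and $e_i:=1-P_i(\emptyset)\le1/2$, with $\sum_ie_i\le n$. Coordinate $i$ joins an existing block with probability at most $d/k$. If it does, it multiplies the product by at most $1/P_i(\emptyset)\le1+2e_i$. Otherwise the product is unchanged. Together these coordinates contribute a factor of at most $e^{2nd/k}$.

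Since $\Lambda^2\ge2n^2$, expression (7) is at most $\exp(5d\Lambda^2/(ngk))$. Summing (6), we obtain for $k\le K$
$$\Delta_k\le\Theta/g,\qquad\Theta:=5d\Lambda^2(1+\ln K)/n.$$

Let $M$ be the record pools of these $k$ episodes, and let $M_0$ be the multiset of their labels. Independence and exchangeability of the episodes give
$$k\,I(W_0^1;M)\le I(W_0^1,\dots,W_0^k;M)=I(M_0;M)\le\Delta_k .$$
By Pinsker's inequality,
$$\mathbb E\,\|P(W^1_0\in\cdot\mid M)-P_0\|_1\le\sqrt{2\Theta/(gk)}.\tag{8}$$

**Step 4: combining layers.** Apply Step 1 repeatedly to the part of the support not yet used. This yields layers $G_1,\dots,G_r$, with $r\le\lceil\log_2K\rceil$, and a remainder of probability at most $1/K$. Let layer $l$ have probability $g_l$ and contain $K_l$ episodes of the batch.

The left side of Lemma 2 is the expected $\ell_1$ distance between the label law and the conditional mean, given $M$, of the empirical label distribution. By Jensen's inequality, it can only increase if we also condition on the layer of each episode and on the pools of each layer.

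Given the layer assignments, the layers are independent samples from their conditional laws, so (8) applies to each. Layer $l$ contributes at most
$$\mathbb E\Big|\frac{K_l}K-g_l\Big|+\frac1K\,\mathbb E\sqrt{2\Theta K_l/g_l}\le\frac{1+\sqrt{2\Theta}}{\sqrt K}.$$
The remainder contributes at most $2/K$. Since $\Theta=O(\Gamma\ln^2(2d+2)(1+\ln K))$, the lemma follows. ∎

### A.2 Proof of Lemma 3

**(a)** Fix $(\pi,y)$. Let $Y_j$ be the estimator from a batch of size $4^j$, and put $a=v_y(\pi)+\alpha\le2$. We claim that some $j<J$ has
$$\mathbb P(Y_j+b2^{-j}<a)>1/(4J^2).\tag{9}$$
Suppose not. Let $\xi_j=(a-Y_j)_+$ and $x_j=(\mathbb E\xi_j^2)^{1/2}$. By the Cauchy–Schwarz inequality, $\mathbb E\xi_j\le b2^{-j}+x_j/(2J)$ for $j<J$.

By exchangeability, (1) is the conditional mean, given the pools, of the batch average of $\mathbb 1\{z_k=(\pi,y)\}/p(\pi)$. Split a batch into four equal parts. By the tower property, $Y_{j+1}$ is a conditional expectation of the average of four independent copies of $Y_j$. Jensen's inequality then gives $x_{j+1}\le\mathbb E\xi_j+x_j/2$, so
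$$2^{j+1}x_{j+1}\le2b+(1+1/J)\,2^jx_j .$$
As $x_0\le2$, we obtain $2^Jx_J\le e(2+2bJ)<12bJ\le2^J\alpha$. But $x_J\ge a-\mathbb EY_J=\alpha$, a contradiction.

At a scale satisfying (9), all $R$ batches miss the event with probability at most $e^{-3}<1/20$. A union bound over $y$ proves (a).

**(b)** If $\pi$ is doubled, then $\hat v_y(\pi)<v_y(\pi)$ for some $y$. So some batch of size $4^j$ has error above $b2^{-j}$ at $(\pi,y)$. By Lemma 2 and Markov's inequality, each batch causes this on a set of expected $p$-mass at most $\beta/b$. There are $JR$ batches, and $JR\beta/b=1/10$. ∎

### A.3 Proof of Theorem 2

All expectations over tapes are under the true environment.

**Step 1: one model and one policy.** Fix $E$ and $\pi$. Let $Z_t$ be the square root of the likelihood ratio of $E$ to the truth after $t$ steps. Let $h_t=1-\sum_x\sqrt{P_t(x)P_{E,t}(x)}$, where $P_t$ and $P_{E,t}$ are the conditional laws of the next outcome. Conditional laws after null prefixes are fixed arbitrarily.

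The quantity $h_t$ is predictable and depends only on the current pair and its record so far. Put $C_t=\sum_{s\le t}h_s$ and $F=\min(1,C_H)$. For any stopping time $\tau\le H$ we have $\mathbb EZ_\tau^2\le1$, and hence
$$\mathbb E(1-Z_\tau)^2\le2(1-\mathbb EZ_\tau)=2\,\mathbb E\sum_{t\le\tau}Z_{t-1}h_t.\tag{10}$$
By (10), $Z$ drops below $1/2$ with probability at most $8(1-\mathbb EZ_H)$. If it does not, then $C_H\le2\sum_tZ_{t-1}h_t$. Thus
$$\mathbb EF\le10(1-\mathbb EZ_H).\tag{11}$$

We next use the argument behind Lenglart's inequality. For $a\in(0,1]$, stop at the first $t$ with $|1-Z_t|\ge a$, or $C_{t+1}>a^2$, or $t=H$. Then (10) gives
$$\mathbb P(1-Z_H\ge a)\le4\,\mathbb E\min(1,C_H/a^2)+\mathbb P(C_H>a^2).$$
Integrating over $a$ yields $\mathbb E(1-Z_H)_+\le9\,\mathbb E\sqrt F$. The total variation distance between the two trajectory laws is $\mathbb E(1-Z_H^2)_+$, so
$$|v_E(\pi)-v(\pi)|\le18\,\mathbb E\sqrt F.\tag{12}$$

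**Step 2: decoupling the model from its policy.** Given the tapes, $F$ equals $F_E(N)$, where $N$ is the vector of record lengths. The function $F_E$ is a sum of nonnegative nondecreasing functions of the coordinates, truncated at 1.

Let $\mu$ be any distribution on $\mathcal M$, and draw $E,E_1,E_2,\dots$ independently from it. Run their policies on the same tapes, obtaining length vectors $N,N^1,N^2,\dots$. Let $h$ be the mean of $1-Z_H$ for model $E$ under policy $\pi_{E_1}$.

Let $\kappa\ge1$ be the first $k$ with $N\le\max(N^1,\dots,N^k)$ coordinatewise. Exchangeability and a union bound give $\mathbb P(\kappa>k)\le d/(k+1)$. Hence $\mathbb E[\kappa;\kappa\le K]\le d(1+\ln K)$.

On $\{\kappa\le K\}$ we have $F_E(N)\le\sum_{j\le\kappa}F_E(N^j)$. So by (11),
$$\mathbb E\big[F_E(N)/\kappa;\ \kappa\le K\big]\le\sum_{j\le K}\mathbb EF_E(N^j)/j\le10h(1+\ln K).$$
Combining these bounds with the Cauchy–Schwarz inequality and (12) gives
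$$\mathbb E_{E\sim\mu}|v_E(\pi_E)-v(\pi_E)|\le18d/K+c\sqrt h,\qquad c:=60\sqrt d\,(1+\ln K).\tag{13}$$

**Step 3: the potential.** Let $\zeta_E=v_E(\pi_E)-v^*$ and
$$\Psi_k=\sum_Ee^{\eta(k-1)\zeta_E}\prod_{j<k}Z_H^{E,j},$$
where $Z_H^{E,j}$ refers to model $E$ and episode $j$. Then $\Psi_1=|\mathcal M|$, the true model ensures $\Psi_k\ge1$, and the summands are proportional to (2).

Let $g_k=v^*-\mathbb E_{E\sim\mu_k}v(\pi_E)$. For $\eta\le1$, applying (13) to $\mu_k$ gives
$$\mathbb E\Big[\frac{\Psi_{k+1}}{\Psi_k}\,\Big|\,\text{past}\Big]\le1+\eta\,\mathbb E_{\mu_k}\zeta_E+\eta^2-\frac h3\le\exp\Big(-\eta g_k+\frac{18\eta d}K+\eta^2c^2\Big).$$
Take $\eta=c^{-1}\sqrt{\ln(|\mathcal M|/\delta)/K}$, and apply Markov's inequality to the resulting supermartingale. With probability $1-\delta$,
$$\sum_{k\le K}g_k\le2c\sqrt{K\ln(|\mathcal M|/\delta)}+18d .$$
For some $K=\tilde O(dH^2\epsilon^{-2}\ln(|\mathcal M|/\delta))$, we have $\eta\le1$ and the right side is at most $K\epsilon/H$. The average mixture is then $\epsilon$-optimal. ∎

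## Appendix B: Proofs of the Lower PAC Bounds

Both constructions use an absorbing *dead* state with no reward, and two *payout* states $c_0,c_1$ that swap at every step. State $c_y$ pays 1 at times $t>H/2$ for which $t+y$ has a prescribed parity. All other rewards are 0.

Entering $c_y$ by time $H/2$ therefore earns either $\lceil H/2\rceil$ or 0, depending on the parity of $y$ plus the entry time. A *counter* is a pair with a deterministic tape.

### B.1 Proof of Theorem 3

**Construction.** The episode starts at the root of a binary tree, in which actions deterministically choose a child. The tree has $2^k$ leaves, where $S/8<2^k\le S/4$. Call its $d'=2^kA>d/8$ leaf-action pairs *arms*.

The first outcome of an arm shows a uniform $x\in\mathbb F_2^\ell$ and leads to a state where the agent may take a one-step detour. The agent then reaches a counter state. Its first action returns to the root once, and every other use of this state leads to the dead state.

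The second outcome of an arm leads to $c_y$, for a random bit $y$. Fix the reward parity so that the agent is paid exactly when its number of detours equals $y$ modulo 2. Only the arm chosen first in an episode can reveal its $y$.

In the null environment, every $y$ is uniform and independent of $x$. In environment $(i,\theta)$, where $\theta\in\mathbb F_2^\ell$, arm $i$ instead has $y=\langle\theta,x\rangle$ with probability $(1+\gamma)/2$, where $\gamma=8\epsilon/H$. Let $\mathcal M$ consist of the environments $(i,\theta)$. Choosing another arm first loses at least $2\epsilon$. So an episode that is not a mistake chooses $i$ first with probability at least $1/2$.

**Analysis.** After each episode, reveal the sample $(x,y)$ of the arm chosen first. Let $m=\lfloor(\ell-2)\ln2/\gamma^2\rfloor$. For uniform $\theta$, the $\chi^2$ divergence of $m$ samples of arm $i$ from their null law is
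$$\mathbb E_{\theta,\theta'}\big(1+\gamma^2\mathbb 1\{\theta=\theta'\}\big)^m-1\le2^{-\ell}e^{\gamma^2m}\le1/4 .$$
The total variation distance is therefore at most $1/4$.

Put $K=N+8(m+1)$. Let $\mathcal E_i$ be the event that arm $i$ is chosen first more than $m$ times in $K$ episodes. This event is determined by the first $m$ samples of arm $i$ and by randomness with the same law under the null and under $(i,\theta)$.

Under the null, some $i$ has $\mathbb P(\mathcal E_i)\le K/(d'(m+1))$. Under each $(i,\theta)$, the Azuma–Hoeffding inequality applied to the first $8(m+1)$ episodes that are not mistakes gives $\mathbb P(\mathcal E_i)\ge1-\delta-e^{-9/4}\ge3/4$.

Hence $K\ge d'(m+1)/2$. Since $d'\ge32$,
$$N\ge d'(m+1)/4=\Omega(d\ell H^2/\epsilon^2).$$

**Stationary version.** Let an arm reveal $x$ over $\ell$ visits, the $j$-th of which leads to a state $e_{j,x_j}$ that offers a detour. The counter now allows $\ell$ returns, and outcome $\ell+1$ of an arm leads to $c_y$. Taking the detour at $e_{j,1}$ exactly when $\theta_j=1$ gives a stationary optimal policy.

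For the stated $\ell$ and $H$, the construction fits into $S$ states and reaches the payout states by time $H/2$. Still only the arm chosen first can reveal its $y$, so the analysis is unchanged. ∎

### B.2 Proof of Theorem 4

**A law with cancelling moments.** Fix an integer $m>4/\eta$. Let $(c,\sigma)$ equal $(r/m,(-1)^{r+1})$ with probability $\gamma m\binom mr/r$ for $r=1,\dots,m$, where $\gamma>0$ is the normalizing constant. The $m$-th finite difference of a polynomial $f$ of degree below $m$ vanishes. Hence
$$\mathbb E[\sigma c\,f(c)]=\gamma f(0)\qquad\text{whenever }\deg f<m.\tag{14}$$
Set $\alpha=\gamma/16$.

**Construction.** We chain $D=2^k$ modules, each with $2k+O(1)$ states, and take $D=\Theta(S/\log S)$. Except at the choice states described below, action 2 leads to the dead state.

A module has two *reader* states, $2k$ *lock* states $e_{r,b}$, and a counter. The readers' tapes begin with independent uniform strings $h,h'\in\{0,1\}^k$. For $r\le k$, their $r$-th outcomes are $e_{r,h_r}$ and $e_{r,h'_r}$ respectively.

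A lock leads to the counter on its first visit and to reader 1 on its second. The counter leads to reader 2 on its first $k$ visits. On the next visit it leads to the next module, or to the dead state after the last module.

A module is entered at reader 1. If $h=h'$, the readers alternate and reader 1 is reached for a $(k+1)$-st time. Otherwise reader 2 emits all its remaining bits after the first mismatch, the counter is reached $k+1$ times, and the module is left.

The *key* of an episode is $\kappa=(\text{module},h)$ for the first module with $h=h'$. A key exists with probability at least $1-1/e$, and each of the $D^2$ keys has probability at most $D^{-2}$.

Let $\ell=D^2$. An environment fixes, for each key, a number $c_\kappa$ and strings $x_\kappa,x'_\kappa\in\{0,1\}^\ell$. After $h$, reader 1 emits a *gate*, which opens with probability $c_\kappa$ and otherwise leads to the dead state. It then emits the bits of $x_\kappa$. After $h'$, reader 2 emits the bits of $x'_{(\text{module},h')}$. The two tapes are independent, as the setting requires.

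An open gate starts a loop. The agent chooses whether to take a one-step detour, and then chooses a reader. That reader emits its next bit, and a 1 takes one step longer than a 0. After $\ell$ rounds, a second counter leads to $c_0$. The last detour decision is thus a guess of the last bit, and the agent is paid if the guess is right. All this takes $O(D^2)\le H/2$ steps.

For $1\le j<\ell$, policy $\pi_j$ reads $j$ bits from reader 1 and then $\ell-j$ bits from reader 2. It guesses that $x'_\kappa[\ell-j]=x_\kappa[j]$. Let $\Pi=\{\pi_1,\dots,\pi_{\ell-1}\}$.

**Priors.** Draw $(c_\kappa,\sigma_\kappa)$ independently across keys from the law above. Under prior 0, the strings are uniform. Under prior $j$, they are uniform subject to $(-1)^{x_\kappa[j]+x'_\kappa[\ell-j]}=\sigma_\kappa$.

Consider $K=\lfloor D^{2-\eta/2}\rfloor$ episodes, and let $S\to\infty$. Keys and gates are determined by the tapes, whatever the agent does, and we reveal them after each episode. Define the score of an episode as
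$$\xi=\mathbb 1\{\text{gate open}\}\big(\mathbb 1\{\text{paid}\}-\tfrac12\big).$$
In a fixed environment, differences in expected return equal $\lceil H/2\rceil$ times differences in expected score.

**A successful learner separates the priors.** Under prior $j$, policy $\pi_j$ has expected score $\frac12\sum_\kappa\mathbb P(\kappa)c_\kappa\sigma_\kappa$. By (14), this has mean at least $\gamma(1-1/e)/2$, and its variance is at most $D^{-2}$. So it exceeds $\gamma/4$ with probability $1-o(1)$. In that case every episode that is not a mistake has expected score at least $\gamma/8$.

Suppose a learner makes at most $S^{2-\eta}=o(K)$ mistakes with probability at least $1/2$ in every environment. By the Azuma–Hoeffding inequality, under every prior $j\ge1$ its total score exceeds $\gamma K/16$ with probability at least $1/2-o(1)$.

Under prior 0, the last bit is unpredictable unless the key has occurred before. The expected score given the learner's past is thus at most $K/D^2=o(1)$. So the same event has probability $o(1)$.

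**The priors cannot be separated.** The sequence of keys and gates has the same law under all priors. The probability that some key occurs more than $m$ times is at most $D^2(K/D^2)^{m+1}=o(1)$. Condition on a sequence in which this does not happen. The parameters of different keys remain independent.

Suppose a key's gate opened $r\ge2$ times and stayed shut $s$ times. By (14), $\mathbb E[\sigma c^r(1-c)^s]=0$. Hence $\sigma_\kappa$ is conditionally uniform, and the strings of this key have the same conditional law under priors $j$ and 0.

If a key's gate opened only once, each newly read bit is uniform under both priors, unless it completes the pair $x_\kappa[j],\,x'_\kappa[\ell-j]$. Completing that pair requires the episode to split its $\ell$ reads exactly as $(j,\ell-j)$.

The two transcripts can therefore be coupled until the learner uses this split. Each episode uses at most one split. So for some $j$, the probability under prior 0 of ever using it is at most $K/(\ell-1)=o(1)$. For this $j$ the transcripts have total variation distance $o(1)$, which contradicts the separation above. ∎
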